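\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Analysis of Regularized SARAH via Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the theorem of Li and Giannakis that regularized SARAH finds $\E[\|\nabla f(\bx)\|^2]\le\epsilon$ for a convex finite sum with complexity $\cO\big((n+\frac{1}{\sqrt\epsilon})\ln\frac1\epsilon\big)$. Existing arguments first analyze SARAH on a strongly convex surrogate, and then return to $f$ through the minimizer of that surrogate. Here the regularizer is treated as a damping factor on the gradient estimate. One pathwise inequality then controls both the size and the error of the estimate, and the return to $f$ takes one line. The only property of the losses that is used is co-coercivity of their gradients. The proof covers the full step size range and the three standard averaging rules at once, with explicit constants. The bounds for decreasing regularizers and for Barzilai-Borwein (BB) step sizes follow as corollaries.
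\end{abstract}

\section{Introduction}
Consider the empirical risk minimization problem
\begin{align}\label{eq.prob}
\min_{\bx\in\mathbb{R}^d} f(\bx):=\frac1n\sum_{i\in[n]}f_i(\bx)
\end{align}
with smooth convex losses $f_i$ indexed by $[n]:=\{1,\ldots,n\}$. Let $\bx^*$ be a minimizer and $\bx_0$ an initial point. The task is to find $\bx$ with $\E[\|\nabla f(\bx)\|^2]\le\epsilon$.

Gradient descent touches all $n$ losses in each step, and stochastic gradient descent touches one. Variance reduction methods such as SARAH \citep{nguyen2017} interleave rare full gradients with many cheap steps. They converge linearly under strong convexity, and adding a small quadratic is a classical way to exploit such rates when a small gradient is wanted \citep{nesterov2012,allen2018}. Along these lines, the main theorem of \citet[Theorem 1]{li2019reg} shows that SARAH with a single quadratic regularizer has complexity $\cO\big((n+\frac{1}{\sqrt\epsilon})\ln\frac1\epsilon\big)$. Accelerated methods can do better, see e.g., \citep{zhou2022}, but our subject is the guarantee for SARAH itself.

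The original proof has two layers. The first is the linear convergence of SARAH on strongly convex problems, quoted from \citep{nguyen2017}. Other proofs of it appear in \citep{li2020l2s,li2020bb}, and the shortest that we know are in \citep{beznosikov2022,fareed2026}. The second layer converts a small surrogate gradient into a small gradient of $f$, by bounding the distances from the surrogate's minimizer to the output and to $\bx_0$.

This raises a question: \textit{Does the theorem need the theory of strongly convex functions at all?} It does not. Once the regularizer is written out, it multiplies the previous gradient estimate by a number less than one, and adds no noise. Our contributions are the following.
\begin{itemize}
\item The inner loop is analyzed by expanding a single square. No decrease of the objective is tracked, and strong convexity is never invoked.
\item The surrogate's minimizer is removed from the argument, together with both distance bounds.
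\item The same proof handles every step size allowed by the theorem, under uniform, last-iterate and weighted averaging. These three rules had separate analyses in the works above.
\end{itemize}
Appendix \ref{apdx.compare} compares the proofs step by step and credits the ingredients that we borrow.

\textbf{Notation}. Vectors are set in bold, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $R:=\|\bx_0-\bx^*\|$. Logarithms inside $\cO(\cdot)$ are read as being at least $1$.

\section{Preliminaries}
This section fixes the setting, which is that of \citep{li2019reg}, and recalls the algorithm.

\subsection{Assumptions and Definitions}
\begin{assumption}\label{as.1}
There is an $L>0$ such that $\nabla f_i$ is $L$-Lipschitz on $\mathbb{R}^d$ for all $i\in[n]$.
\end{assumption}
\begin{assumption}\label{as.2}
The losses $f_1,\ldots,f_n$ are convex.
\end{assumption}
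These assumptions enter only through the textbook co-coercivity inequality (see Appendix \ref{apdx.facts})
\begin{align}\label{eq.coco}
\|\nabla f_i(\bx)-\nabla f_i(\by)\|^2\le L\big\langle\nabla f_i(\bx)-\nabla f_i(\by),\bx-\by\big\rangle,\quad\forall\bx,\by\in\mathbb{R}^d.
\end{align}
\textit{Complexity} means the number of evaluations of an individual gradient $\nabla f_i$. We take $0<\epsilon<\|\nabla f(\bx_0)\|^2$, since otherwise $\bx_0$ already solves the task. In particular, $R>0$.

\subsection{Recap of Regularized SARAH}
For $\mu>0$, let
\begin{align}\label{eq.reg}
\tf_i(\bx):=f_i(\bx)+\frac\mu2\|\bx-\bx_0\|^2,\qquad \tf:=\frac1n\sum_{i\in[n]}\tf_i,\qquad \tk:=\frac{L+\mu}{\mu}.
\end{align}
Regularized SARAH, written out in Alg.~\ref{alg.sarah}, runs SARAH on $\tf$ with a step size $0<\eta<\frac{1}{L+\mu}$. Two numbers in $(0,1)$ will govern the analysis:
\begin{align*}
\alpha:=\eta(L+\mu),\qquad\beta:=1-\eta\mu.
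\end{align*}

\begin{algorithm}[t]
\caption{Regularized SARAH \citep{li2019reg}}\label{alg.sarah}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\tx^0=\bx_0$, $\mu$, $\eta$, $m$, $K$
\For{$s=1,\ldots,K$}
\State $\bx_0^s=\tx^{s-1}$, \ $\bv_0^s=\nabla\tf(\bx_0^s)$, \ $\bx_1^s=\bx_0^s-\eta\bv_0^s$
\For{$k=1,\ldots,m-1$}
\State sample $i_k$ uniformly from $[n]$, independently of the past
\State $\bv_k^s=\bv_{k-1}^s+\nabla\tf_{i_k}(\bx_k^s)-\nabla\tf_{i_k}(\bx_{k-1}^s)$, \ $\bx_{k+1}^s=\bx_k^s-\eta\bv_k^s$
\EndFor
\State independently pick $k\in\{0,\ldots,m\}$ with probability $p_k$, and set $\tx^s=\bx_k^s$
\EndFor
\State \textbf{Return:} $\tx^K$
\end{algorithmic}
\end{algorithm}

\textbf{Averaging.} For the probabilities $p_k$, \citet{li2019reg} refer to the options in \citep{nguyen2017,li2020bb}. These are \textit{uniform} averaging over $\{0,\ldots,m\}$ or $\{0,\ldots,m-1\}$; the \textit{last iterate} $k=m-1$ (we also allow $k=m$); and \textit{weighted} averaging, with $p_k\propto1-\beta^{m-k-1}$ for $k<m$ and $p_m=0$. Some restriction is necessary, because the algorithm never moves if $p_0=1$. We allow any rule with
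\begin{align}\label{eq.avg}
\sum_{k=0}^m p_k\beta^k\le\frac{2}{\eta\mu m}.
\end{align}
All three options satisfy \eqref{eq.avg}, as a geometric series shows (see Appendix \ref{apdx.facts}).

\section{Bridge Regularization and Damping}
Write $\bd_k^s:=\nabla f_{i_k}(\bx_k^s)-\nabla f_{i_k}(\bx_{k-1}^s)$ for the sampled gradient difference of the \textit{original} loss. The regularizer contributes $\mu(\bx_k^s-\bx_{k-1}^s)=-\eta\mu\bv_{k-1}^s$ to line 6 of Alg.~\ref{alg.sarah}, so that
\begin{align}\label{eq.damp}
\bv_k^s=\beta\bv_{k-1}^s+\bd_k^s.
\end{align}
This is the SARAH recursion for $f$, damped by $\beta$. Assumptions \ref{as.1} and \ref{as.2} are in force from here on, and all proofs are in Appendix \ref{apdx.proofs}.

\subsection{SARAH with A Single Regularizer}
Squaring \eqref{eq.damp} and using \eqref{eq.coco} gives $\|\bv_k^s\|^2+\frac1\alpha\|\bd_k^s\|^2\le\beta^2\|\bv_{k-1}^s\|^2$. The first term on the left shows that the estimate decays geometrically. The second shows that the total noise it picks up is bounded. The true gradient is the estimate minus the noise, which leads to the next lemma. Here $\E_s$ is the expectation given the first $s-1$ outer loops.

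\begin{lemma}\label{lem.inner}
If $0<\eta<\frac1{L+\mu}$, then for $0\le k\le m$,
\begin{align*}
\E_s\big[\|\nabla\tf(\bx_k^s)\|^2\big]\le(\alpha+3\beta^k)\,\|\nabla\tf(\tx^{s-1})\|^2.
\end{align*}
\end{lemma}

To return to $f$, note that a regularizer centered at $\bx^*$ can only lengthen the gradient. Moving its center to $\bx_0$ changes the gradient by a constant vector of length $\mu R$.

\begin{lemma}\label{lem.return}
For every $\bx\in\mathbb{R}^d$, we have $\|\nabla f(\bx)\|\le\|\nabla\tf(\bx)\|+\mu R$.
\end{lemma}

Together the two lemmas give \citep[Theorem 1]{li2019reg}, with its constants made explicit.

\begin{theorem}\label{thm.main}
Let Assumptions \ref{as.1} and \ref{as.2} hold. Take any $\mu>0$, any $0<\eta<\frac1{L+\mu}$, any $m\ge\frac{12}{\alpha(1-\alpha)}\frac{L+\mu}{\mu}$, and any averaging rule obeying \eqref{eq.avg}. Then the output of Alg.~\ref{alg.sarah} satisfies
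\begin{align}\label{eq.main}
\E\big[\|\nabla f(\tx^K)\|^2\big]\le2\Big(\frac{1+\alpha}{2}\Big)^K\|\nabla f(\bx_0)\|^2+2\mu^2R^2.
\end{align}
In particular, $\mu=\frac{\sqrt\epsilon}{2R}$, the smallest admissible $m$, and $K=\big\lceil\frac{2}{1-\alpha}\ln\frac{4\|\nabla f(\bx_0)\|^2}{\epsilon}\big\rceil$ yield $\E[\|\nabla f(\tx^K)\|^2]\le\epsilon$ with complexity
\begin{align*}
\cO\bigg(\Big(n+\frac{L\|\bx_0-\bx^*\|}{\sqrt\epsilon}\Big)\ln\frac{\|\nabla f(\bx_0)\|^2}{\epsilon}\bigg),
\end{align*}
where the hidden constant depends only on $\alpha$.
\end{theorem}

The dependence on $\alpha$ is also present, though implicit, in \citep{li2019reg}. That proof rests on the contraction factor $\frac{1}{\eta\mu(m+1)}+\frac{\alpha}{2-\alpha}$ of \citep{nguyen2017}, which is below one exactly when $m+1>\frac{2-\alpha}{2\alpha(1-\alpha)}\tk$. This is our requirement on $m$ up to an absolute constant.

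\subsection{SARAH with Recursive Regularizer}
The same lemmas recover \citep[Theorem 2]{li2019reg}, in which the regularizer is weakened in stages. Stage $t=1,\ldots,S$ starts from the output of the previous stage, and runs $K_t$ outer loops on \eqref{eq.reg} with $\mu=\mu_t$. The center stays at $\bx_0$.

\begin{corollary}\label{cor.rec}
Let $\frac{\sqrt\epsilon}{2R}=\mu_1>\cdots>\mu_S=\Omega\big(\frac{\sqrt\epsilon}{R}\big)$. Fix $\alpha\in(0,1)$, and in stage $t$ use the step size $\frac{\alpha}{L+\mu_t}$, the smallest $m$ admissible in Theorem \ref{thm.main}, and a rule obeying \eqref{eq.avg}. Let $K_1$ be the $K$ of Theorem \ref{thm.main}, and $K_t=\cO(1)$ for $t>1$. Then the final output $\bx$ has $\E[\|\nabla f(\bx)\|^2]\le\epsilon$, and the complexity is $\cO\big((n+\frac{LR}{\sqrt\epsilon})(S+\ln\frac{\|\nabla f(\bx_0)\|^2}{\epsilon})\big)$.
\end{corollary}

\section{BB Step Size for Convex Problems}
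Lemma \ref{lem.inner} is conditional on the earlier outer loops, so the step size may depend on them. This covers the BB rule \citep{barzilai1988,tan2016}, which in outer loop $s\ge2$ uses
\begin{align}\label{eq.bb}
\eta^{(s)}=\frac{1}{2\tk}\,\frac{\|\tx^{s-1}-\tx^{s-2}\|^2}{\big\langle\tx^{s-1}-\tx^{s-2},\nabla\tf(\tx^{s-1})-\nabla\tf(\tx^{s-2})\big\rangle}.
\end{align}
We start from $\eta^{(1)}=\frac{1}{2(L+\mu)}$, and keep the previous step size if $\tx^{s-1}=\tx^{s-2}$. Condition \eqref{eq.avg} is understood with the current step size. The result is \citep[Corollary 1]{li2019reg}.

\begin{corollary}\label{cor.bb}
(Alg.~\ref{alg.sarah} with BB step sizes.) Let $\mu=\frac{\sqrt\epsilon}{2R}$, $m=\lceil48\tk^2\rceil$ and $K=\big\lceil4\ln\frac{4\|\nabla f(\bx_0)\|^2}{\epsilon}\big\rceil$. Then $\E[\|\nabla f(\tx^K)\|^2]\le\epsilon$, and the complexity is $\cO\big((n+\frac{L^2R^2}{\epsilon})\ln\frac{\|\nabla f(\bx_0)\|^2}{\epsilon}\big)$.
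\end{corollary}

\section{Conclusions}
The complexity of regularized SARAH was derived from co-coercivity, the orthogonality of martingale differences, and the triangle inequality. Reading the regularizer as damping made both the strongly convex theory of SARAH and the surrogate's minimizer unnecessary. The schemes of \citep{li2019reg} whose regularizer has a moving center, including the nonconvex one, are separate results and were not revisited.

\begin{thebibliography}{99}
\bibitem[Allen-Zhu(2018)]{allen2018}
Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.

\bibitem[Barzilai and Borwein(1988)]{barzilai1988}
J.~Barzilai and J.~M. Borwein. Two-point step size gradient methods. \emph{IMA Journal of Numerical Analysis}, 8(1):141--148, 1988.

\bibitem[Beznosikov and Gasnikov(2022)]{beznosikov2022}
A.~Beznosikov and A.~Gasnikov. SARAH-based variance-reduced algorithm for stochastic finite-sum cocoercive variational inequalities. arXiv:2210.05994, 2022.

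\bibitem[Chen and Luo(2024)]{chenluo2024}
L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{Journal of Machine Learning Research}, 25(387):1--44, 2024.

\bibitem[Chen(2026)]{chen2026}
Z.~Chen. A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905, 2026.

\bibitem[Fareed and Lodhi(2026)]{fareed2026}
K.~Fareed and A.~Lodhi. Variance reduction note 9: The convergence of SARAH. arXiv:2612.12691, 2026.

\bibitem[Hoang and Ramm(2009)]{hoang2009}
N.~S. Hoang and A.~G. Ramm. The dynamical systems method for solving nonlinear equations with monotone operators. arXiv:0901.4377, 2009.

\bibitem[Li and Giannakis(2019)]{li2019reg}
B.~Li and G.~B. Giannakis. Adaptive step sizes in variance reduction via regularization. arXiv:1910.06532, 2019.

\bibitem[Li et~al.(2020a)]{li2020l2s}
B.~Li, M.~Ma, and G.~B. Giannakis. On the convergence of SARAH and beyond. In \emph{AISTATS}, 2020. arXiv:1906.02351.

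\bibitem[Li et~al.(2020b)]{li2020bb}
B.~Li, L.~Wang, and G.~B. Giannakis. Almost tune-free variance reduction. In \emph{ICML}, 2020. arXiv:1908.09345.

\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem[Nesterov(2012)]{nesterov2012}
Y.~Nesterov. How to make the gradients small. \emph{Optima}, 88:10--11, 2012.

\bibitem[Nguyen et~al.(2017)]{nguyen2017}
L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{ICML}, 2017.

\bibitem[Tan et~al.(2016)]{tan2016}
C.~Tan, S.~Ma, Y.-H. Dai, and Y.~Qian. Barzilai-Borwein step size for stochastic gradient descent. In \emph{NeurIPS}, 2016.

\bibitem[Zhou et~al.(2022)]{zhou2022}
K.~Zhou, L.~Tian, A.~M.-C. So, and J.~Cheng. Practical schemes for finding near-stationary points of convex finite-sums. In \emph{AISTATS}, 2022. arXiv:2105.12062.
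\end{thebibliography}

\appendix

\section{Facts of Convex Functions and Averaging Rules}\label{apdx.facts}
\textbf{Co-coercivity.} Inequality \eqref{eq.coco} holds for every convex function on $\mathbb{R}^d$ with $L$-Lipschitz gradient \citep[Theorem 2.1.5]{nesterov2004}. Its right side is therefore nonnegative. Setting $\by=\bx^*$, averaging over $i$, and using $\nabla f(\bx^*)=\mathbf{0}$ gives
\begin{align}\label{eq.mono}
\langle\nabla f(\bx),\bx-\bx^*\rangle\ge0.
\end{align}

\textbf{The standard rules obey \eqref{eq.avg}.} Since $\sum_{k\ge0}\beta^k=\frac1{\eta\mu}$, any rule with all $p_k\le\frac2m$ obeys \eqref{eq.avg}. This includes uniform averaging. For the last iterate, $\beta^m\le\beta^{m-1}\le\frac1m\sum_{k<m}\beta^k\le\frac1{\eta\mu m}$. For weighted averaging, we may assume $\eta\mu m\ge2$, because the left side of \eqref{eq.avg} is at most $1$. The normalizing constant is then $\sum_{j<m}(1-\beta^j)\ge m-\frac1{\eta\mu}\ge\frac m2$, so again $p_k\le\frac2m$.

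\section{Missing Proofs}\label{apdx.proofs}

\subsection{Proof of Lemma \ref{lem.inner}}
\begin{proof}
Drop the superscript $s$ from $\bv_k^s$ and $\bd_k^s$. For the analysis only, define $\bd_m$ and $\bv_m$ with one more independent draw $i_m$. For $1\le k\le m$, \eqref{eq.damp} gives
\begin{align}\label{eq.key}
\|\bv_k\|^2&=\beta^2\|\bv_{k-1}\|^2+2\beta\langle\bd_k,\bv_{k-1}\rangle+\|\bd_k\|^2\nonumber\\
&\stackrel{(a)}{\le}\beta^2\|\bv_{k-1}\|^2-\Big(\frac{2\beta}{\eta L}-1\Big)\|\bd_k\|^2
\stackrel{(b)}{\le}\beta^2\|\bv_{k-1}\|^2-\frac1\alpha\|\bd_k\|^2
\end{align}
where (a) is \eqref{eq.coco} with $\bx_k^s-\bx_{k-1}^s=-\eta\bv_{k-1}$; and (b) uses $\eta L=\alpha-\eta\mu\le\alpha\beta$ and $\alpha<1$. Iterating \eqref{eq.key} and summing it give, respectively,
\begin{align}\label{eq.two}
\|\bv_k\|\le\beta^k\|\bv_0\|\qquad\text{and}\qquad\sum_{j=1}^k\|\bd_j\|^2\le\alpha\|\bv_0\|^2.
\end{align}

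Let $\cF_{j-1}$ be the history before $i_j$ is drawn. It determines $\bx_j^s$ and $\bx_{j-1}^s$, so $\E[\bd_j|\cF_{j-1}]=\nabla f(\bx_j^s)-\nabla f(\bx_{j-1}^s)$. The sequences $\bv_j$ and $\nabla\tf(\bx_j^s)$ agree at $j=0$, and the regularizer adds the same vector to both in each step. Hence
\begin{align}\label{eq.noise}
\E_s\big[\|\bv_k-\nabla\tf(\bx_k^s)\|^2\big]
=\E_s\bigg[\Big\|\sum_{j=1}^k\big(\bd_j-\E[\bd_j|\cF_{j-1}]\big)\Big\|^2\bigg]
\stackrel{(c)}{\le}\sum_{j=1}^k\E_s\big[\|\bd_j\|^2\big]\le\alpha\|\bv_0\|^2
\end{align}
where (c) holds because martingale differences are orthogonal, and centering does not increase a second moment. By \eqref{eq.two}, \eqref{eq.noise} and the triangle inequality for the norm $(\E_s[\|\cdot\|^2])^{1/2}$,
\begin{align*}
\E_s\big[\|\nabla\tf(\bx_k^s)\|^2\big]\le\big(\sqrt\alpha+\beta^k\big)^2\|\bv_0\|^2\le(\alpha+3\beta^k)\|\bv_0\|^2.
\end{align*}
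This is the claim, since $\bv_0=\nabla\tf(\tx^{s-1})$.
\end{proof}

\subsection{Proof of Lemma \ref{lem.return}}
\begin{proof}
By \eqref{eq.mono}, adding $\mu(\bx-\bx^*)$ to $\nabla f(\bx)$ cannot shorten it. Thus
\[
\|\nabla f(\bx)\|\le\|\nabla f(\bx)+\mu(\bx-\bx^*)\|=\|\nabla\tf(\bx)+\mu(\bx_0-\bx^*)\|\le\|\nabla\tf(\bx)\|+\mu R.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}
\begin{proof}
Average Lemma \ref{lem.inner} with the weights $p_k$. By \eqref{eq.avg} and $\eta\mu m\ge\frac{12}{1-\alpha}$,
\begin{align}\label{eq.contract}
\E_s\big[\|\nabla\tf(\tx^s)\|^2\big]\le\Big(\alpha+\frac{6}{\eta\mu m}\Big)\|\nabla\tf(\tx^{s-1})\|^2\le\frac{1+\alpha}{2}\|\nabla\tf(\tx^{s-1})\|^2.
\end{align}
Iterate \eqref{eq.contract} from $\nabla\tf(\tx^0)=\nabla f(\bx_0)$. Lemma \ref{lem.return} and $(a+b)^2\le2a^2+2b^2$ then give \eqref{eq.main}. Since $\frac{1+\alpha}2\le e^{-(1-\alpha)/2}$, the stated $\mu$ and $K$ make each term of \eqref{eq.main} at most $\epsilon/2$. The complexity is at most $K(n+2m)$, where $m=\cO(\tk)$ and $\tk=1+\frac{2LR}{\sqrt\epsilon}$.
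\end{proof}

\subsection{Proof of Corollary \ref{cor.rec}}
\begin{proof}
Let $\tf^{(t)}$ and $\bz_t$ be the surrogate and the output of stage $t$, and let $r_t:=(\E[\|\nabla\tf^{(t)}(\bz_t)\|^2])^{1/2}$. With $\theta=\mu_{t+1}/\mu_t$, we have $\nabla\tf^{(t+1)}=\theta\nabla\tf^{(t)}+(1-\theta)\nabla f$. Lemma \ref{lem.return} therefore gives
\begin{align*}
\|\nabla\tf^{(t+1)}(\bz_t)\|\le\|\nabla\tf^{(t)}(\bz_t)\|+(\mu_t-\mu_{t+1})R.
\end{align*}
The bound \eqref{eq.contract} holds from any starting point, so stage $t+1$ does not increase the mean square of $\nabla\tf^{(t+1)}$. It follows that $r_t+\mu_tR$ is nonincreasing in $t$. The choice of $K_1$ gives $r_1\le\sqrt\epsilon/2$, and by Lemma \ref{lem.return},
\begin{align*}
\big(\E[\|\nabla f(\bz_S)\|^2]\big)^{1/2}\le r_S+\mu_SR\le r_1+\mu_1R\le\sqrt\epsilon.
\end{align*}
There are $K_1+\cO(S)$ outer loops, each of complexity $\cO(n+L/\mu_S)$.
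\end{proof}

\subsection{Proof of Corollary \ref{cor.bb}}
\begin{proof}
Since $\nabla f$ is monotone and $L$-Lipschitz, the second fraction in \eqref{eq.bb} lies in $[\frac1{L+\mu},\frac1\mu]$. Hence $\alpha_s:=\eta^{(s)}(L+\mu)\in[\frac1{2\tk},\frac12]$, and $\frac{12\tk}{\alpha_s(1-\alpha_s)}\le48\tk^2\le m$. The first $s-1$ outer loops determine $\eta^{(s)}$, so \eqref{eq.contract} holds with the factor $\frac{1+\alpha_s}{2}\le\frac34$. The accuracy follows as in Theorem \ref{thm.main} with $\alpha=\frac12$, and the complexity is at most $K(n+2m)$.
\end{proof}

\section{Comparison with Earlier Proofs}\label{apdx.compare}
The shortest earlier routes to Theorem \ref{thm.main} that we know combine one of two analyses of SARAH with a return step. Table \ref{tab.compare} lists what each needs.

\textbf{Route I: objective values.} This is the route of \citep{li2019reg}, based on \citep{nguyen2017}; see \citep{fareed2026} for a compact account. After bounding the error of the estimate, one derives a descent inequality for inexact gradients and sums it over the inner loop. The resulting objective gap is converted back to a gradient by $2\mu(\tf-\min\tf)\le\|\nabla\tf\|^2$. The summation ties the argument to uniform averaging. Weighted averaging is treated with estimate sequences in \citep{li2020bb}.

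\textbf{Route II: estimate plus error.} The closest analysis to ours is that of \citet{beznosikov2022}, which splits the gradient at the last iterate into the estimate and its error, as we do. It bounds $\|\bv_k\|^2$ twice, in two lemmas: once with strong monotonicity to get decay, and once more to control the error. Its theorem is stated for $\alpha=2/9$, and its bound contracts only for $\alpha<2/3$. The earlier last-iterate result of \citep{li2020l2s} also needs $\alpha<2/3$. In our proof \eqref{eq.key} does both jobs, and the triangle inequality in mean square keeps the whole range $\alpha<1$.

\textbf{The return step.} \citet{li2019reg} introduce the minimizer of $\tf$. They bound its distance to the output by strong convexity, and its distance to $\bx_0$ by comparing objective values. The anchoring lemma of \citet{chenluo2024} is a sharper version of this step that also passes through the regularized solution. Lemma \ref{lem.return} needs neither that point nor the two bounds.

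\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Route I & Route II & This work\\
\midrule
Co-coercivity and martingale orthogonality & yes & yes & yes\\
Descent of $\tf$ and gradient domination & yes & no & no\\
Separate decay estimate for $\|\bv_k\|$ & no & yes & no\\
Strong convexity inequalities & yes & yes & no\\
Minimizer of $\tf$ and two distance bounds & yes & yes & no\\
\midrule
Step sizes covered & $\alpha<1$ & $\alpha<2/3$ & $\alpha<1$\\
Averaging covered & uniform & last iterate & all three\\
\bottomrule
\end{tabular}
\caption{Ingredients and scope of the proofs.}\label{tab.compare}
\end{table}

\textbf{What is borrowed.} The martingale bound \eqref{eq.noise}, the telescoping of co-coercivity, and the geometric decay of the estimate on strongly convex problems are due to \citet{nguyen2017}. Inequality \eqref{eq.key} is a damped form of their telescoping inequality. Pulling the factor $1-\eta\mu$ out of a regularized step is familiar for deterministic anchored iterations. See e.g., \citep[Section 4.2]{chen2026}, which also avoids the regularized solution, by bounding the trajectory instead. The first inequality in the proof of Lemma \ref{lem.return} is an elementary property of monotone operators, recorded in \citep[Lemma 23]{hoang2009}. Our contribution is to show that \eqref{eq.key}, together with this property applied at $\bx^*$, makes the remaining steps of the earlier proofs unnecessary.

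\end{document}
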